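# Second-order conditions with a uniform radius and a global optimality criterion for a semilinear control problem with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the temperature gradient in a three-dimensional radiating cavity by a nonnegative heat source, with positive external temperature and positive Tikhonov parameter. Under an eigenvalue assumption, Meyer (2007) derived from a second-order condition quadratic growth in $L^q$ on some $L^s$-neighborhood, with $(s,q)$ ranging from $(2,4/3)$ to $(\infty,2)$. We show that the linearized state operator is coercive at every admissible state, although the nonlinearity is not monotone. We then bound three derivatives of the control-to-state map independently of the size of the control. As a result, the weakest of Meyer's conditions gives growth in $L^2$ on an $L^1$-ball, without the eigenvalue assumption. The radius is given by a formula that does not involve the control bounds, and the upper bound may be infinite. If the tracking residual lies below a threshold, the growth is global. For a constant external temperature and otherwise fixed data, this is the case at the optimal control once that temperature is high enough.

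**Mathematics Subject Classification.** 49K20, 35J65, 80M50.

**Keywords and phrases.** Optimal control, nonlocal radiation, second-order conditions, global optimality, Picone inequality.

## 1. Introduction

In sublimation growth, a semiconductor crystal forms in a gas-filled cavity $\Omega_{\rm g}$ inside a heated crucible $\Omega_{\rm s}$. Its quality depends on the temperature gradient in the gas. At the temperatures involved, the points of the cavity wall $\Gamma_{\rm r}$ exchange much heat by radiation, and the outer boundary $\Gamma_0$ radiates into the environment. Steering the gradient by a heat source $u$ in the crucible leads to the following problem from [15]:

$$
\text{(P)}\quad\left\{
\begin{aligned}
&\text{minimize}\quad \frac12\int_{\Omega_{\rm g}}|\nabla y-z|^2\,dx+\frac\nu2\int_{\Omega_{\rm s}}u^2\,dx\\
&\text{subject to}\quad -\operatorname{div}(\kappa\nabla y)=u\ \text{ in }\Omega_{\rm s},\qquad -\operatorname{div}(\kappa\nabla y)=0\ \text{ in }\Omega_{\rm g},\\
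&\qquad (\kappa\,\partial_{n_{\rm r}}y)_{\rm g}-(\kappa\,\partial_{n_{\rm r}}y)_{\rm s}=G(\sigma|y|^3y)\ \text{ on }\Gamma_{\rm r},\\
&\qquad \kappa\,\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on }\Gamma_0,\\
&\text{and}\quad u_a\le u\le u_b\ \text{ a.e. in }\Omega_{\rm s}.
\end{aligned}\right.
$$

The unit normals $n_{\rm r}$ and $n_0$ point out of $\Omega_{\rm s}$. The operator $G$, recalled in Section 3, is nonlocal, and it makes the nonlinearity non-monotone.

Meyer, Philip and Tröltzsch [15] obtained first-order conditions for (P), and Meyer [14, Th. 5.5] proved the second-order theorem that we improve. He assumes that $-1$ is not an eigenvalue of a certain boundary operator. If, in addition, the Hessian is coercive in $L^q$ on a critical cone that accounts for strongly active sets, then the objective grows quadratically in $L^q$ on some $L^s$-ball. Here $2\le s\le\infty$ and $q=2s/(s+1)$. The radius of the ball depends on an inverse furnished by the Fredholm alternative, on an $L^\infty$-bound for the states, and on $u_b-u_a$.

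Several qualitative improvements have appeared since. Meyer and Yousept [16] included state constraints. Druet *et al.* [9] proved unique solvability of the linearized equation for a more comprehensive induction heating model. For semilinear problems, Casas and Tröltzsch [6] showed that positivity on the critical cone suffices for $L^2$-growth in an $L^2$-neighborhood, see also Bonnans [4]. Bayen, Bonnans and Silva [3] characterized growth in neighborhoods defined through the state, and Vexler [18] obtained no-gap conditions for local non-monotone nonlinearities. These results leave the size of the neighborhood open.

Quantitative results are available for monotone, local nonlinearities. Ahmad Ali, Deckelnick and Hinze [1] deduce global optimality from a bound on the adjoint state. Fuica and Jork [11] give criteria for the second-order condition when $\nu=0$. Both papers use the monotonicity, which (P) lacks.

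Our starting point is that the state equation with $u\ge0$ makes up for this lack. It forces the linearized operator to be coercive, also when tested with $|w|^{r-2}w$ for $2\le r<8/3$ (Theorem 4.2). From this we obtain bounds for three derivatives of the control-to-state map that hold for arbitrarily large nonnegative controls. The bounds for the second and third derivative decay as the lowest temperature rises (Proposition 6.2). The main result, Theorem 5.2, needs no eigenvalue assumption and allows $u_b=\infty$. It has three parts.

- The weakest of the conditions in [14] yields growth with $(s,q)=(1,2)$. The growth constant and the radius are given by formulas, up to one constant that does not depend on the controls. They involve the stationary point only through the parameters of the condition and the residual $\|\nabla\bar y-z\|_{L^2(\Omega_{\rm g})}$.
- If the residual is below a threshold, the stationary point is the unique global solution, with growth on the whole admissible set. The threshold benefits from strongly active constraints and tends to infinity with the lowest temperature.
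- The second-order condition is also necessary for growth, and it is equivalent to positivity on the smallest critical cone.

To our knowledge, the first two parts and the underlying estimates are new. The third part follows the arguments of [3, 4, 6] once these estimates are available. The test function in Theorem 4.2 is that of Picone's inequality, see [2] and, for nonlocal forms, [10]. For comparison, weighted estimates for a linearized radiative Milne problem are derived in [12] from a spectral assumption.

Sections 2 and 3 contain the assumptions and the facts we need about the state equation. Section 4 treats the linearized equation and first-order conditions. The main theorem is stated in Section 5 and proved in Section 7, using the estimates of Section 6.

## 2. The mathematical setting

The following two assumptions are in force throughout.

**Assumption 1.** The domain $\Omega\subset\mathbb R^3$ is bounded and simply connected, with Lipschitz boundary $\Gamma_0$. The domain $\Omega_{\rm g}$ is simply connected, $\overline\Omega_{\rm g}\subset\Omega$, and $\Gamma_{\rm r}=\partial\Omega_{\rm g}$ is a closed Lipschitz surface, piecewise of class $C^{1,\alpha}$ for some $\alpha>0$. We put $\Omega_{\rm s}=\Omega\setminus\overline\Omega_{\rm g}$ and $\Gamma=\Gamma_{\rm r}\cup\Gamma_0$. The coefficients satisfy $\sigma>0$, $\kappa\in L^\infty(\Omega)$ with $\kappa\ge\kappa_{\min}>0$, and $\varepsilon\in L^\infty(\Gamma)$ with $0<\varepsilon_{\min}\le\varepsilon\le1$.

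**Assumption 2.** We have $\nu>0$, $z\in L^2(\Omega_{\rm g})^3$, and $y_0\in L^{16}(\Gamma_0)$ with $y_0\ge\vartheta$ for a constant $\vartheta>0$. The bound $u_a$ belongs to $L^2(\Omega_{\rm s})$, the bound $u_b$ is measurable, and $0\le u_a<u_b\le\infty$ a.e.

These are the first two assumptions of [14], except that no integrability of $u_b$ is required.

**Notation.** We set
$$U_{ad}=\{u\in L^2(\Omega_{\rm s}): u_a\le u\le u_b\},\qquad V^\infty=H^1(\Omega)\cap L^\infty(\Omega),\qquad m=|\Omega_{\rm s}|.$$
The norm of $L^s(\Omega_{\rm s})$ is $\|\cdot\|_s$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega_{\rm s})$. The subscript g marks the norm and inner product of $L^2(\Omega_{\rm g})^3$. Trace operators are suppressed. We use the embeddings of $H^1(\Omega)$ into $L^6(\Omega)$ and $L^4(\Gamma)$, and Hölder's inequality in the form
$$\|h\|_{4/3}^2\le\|h\|_1\|h\|_2,\qquad \|h\|_{4/3}\le m^{1/4}\|h\|_2. \tag{2.1}$$

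## 3. The semilinear state equation

The radiation operator is $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$, where $K$ is the integral operator on $\Gamma_{\rm r}$ with kernel
$$\omega(x,x')=\Xi(x,x')\,\frac{\big(n_{\rm r}(x')\cdot(x-x')\big)\big(n_{\rm r}(x)\cdot(x'-x)\big)}{\pi|x-x'|^4}.$$
Here $\Xi(x,x')=1$ if the open segment from $x$ to $x'$ lies in $\Omega_{\rm g}$, and $\Xi(x,x')=0$ otherwise. The kernel is nonnegative and symmetric, and $K1=1$ because the cavity is closed [13, 17]. Hence $\|K\|\le1$ on every $L^s(\Gamma_{\rm r})$, and $G$ is bounded on these spaces.

Writing $I-K=(I-(1-\varepsilon)K)-\varepsilon K$ and using the Neumann series, we find
$$G=\varepsilon I-\sum_{n\ge0}\varepsilon K\big((1-\varepsilon)K\big)^n\varepsilon .$$
The sum has a nonnegative symmetric kernel $k$. From $(I-(1-\varepsilon)K)1=\varepsilon$ we get $G1=0$, that is, $\int_{\Gamma_{\rm r}}k(x,x')\,ds_{x'}=\varepsilon(x)$.

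**Definition 3.1.** Let $Z$ be the disjoint union of $\Gamma_{\rm r}\times\Gamma_{\rm r}$ and $\Gamma_0$. The measure $\mu$ on $Z$ equals $\frac12k\,ds\,ds'$ on the first part and $\varepsilon\,ds$ on the second. For a function $f$ on $\Gamma$ we define
$$[f]=f(x)-f(x'),\qquad \hat f=\max\{|f(x)|,|f(x')|\}\qquad\text{on }\Gamma_{\rm r}\times\Gamma_{\rm r},$$
and $[f]=f$, $\hat f=|f|$ on $\Gamma_0$.

The properties of $k$ give, for $f,g\in L^2(\Gamma)$ and $s\ge1$,
$$\int_{\Gamma_{\rm r}}(Gf)g\,ds+\int_{\Gamma_0}\varepsilon fg\,ds=\int_Z[f][g]\,d\mu,\qquad \int_Z\hat f^{\,s}d\mu\le\int_\Gamma|f|^s\,ds. \tag{3.1}$$

**Theorem 3.2** ([13, Th. 2], [15, Ths. 4.2 and 4.3]). *For each $u\in L^2(\Omega_{\rm s})$, the state equation has exactly one weak solution $y=S(u)$ in $\{v\in H^1(\Omega):v|_\Gamma\in L^5(\Gamma)\}$. It belongs to $V^\infty$. If $u\ge0$, then $y\ge\vartheta$ a.e. in $\Omega$ and on $\Gamma$.*

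By (3.1), a positive state satisfies
$$\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\sigma\int_Z[y^4][v]\,d\mu=(u,v)+\sigma\int_{\Gamma_0}\varepsilon y_0^4v\,ds\qquad\forall v\in V^\infty. \tag{3.2}$$

We fix a number $T>0$ such that $S(u)\ge T$ for all $u\in U_{ad}$, and put
$$N=\sigma T^3,\qquad \mathcal U=\{u\in L^2(\Omega_{\rm s}):u\ge0,\ S(u)\ge T\}\supset U_{ad}.$$
The choice $T=\vartheta$ is always possible, and then $\mathcal U$ contains every $u\ge0$.

From now on, **$c$ denotes positive constants that depend only on $\Omega$, $\Gamma_{\rm r}$, $\kappa_{\min}$, $\varepsilon_{\min}$, $\min\{1,N\}$ and the exponents involved.** In particular, they do not depend on any upper bound for controls or states.

## 4. First-order necessary optimality conditions

Let $u\in\mathcal U$ and $y=S(u)$. The linearization of (3.2) is the bounded bilinear form on $H^1(\Omega)$ given by
$$a_y(w,v)=\int_\Omega\kappa\nabla w\cdot\nabla v\,dx+4\sigma\int_Z[y^3w][v]\,d\mu .$$
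For $w\in V^\infty$ and $r\ge2$ we define
$$D_w=\max\Big\{\frac{|[y]|}{\hat y},\frac{|[w]|}{\hat w}\Big\},\qquad \Lambda_w=\sigma\hat y^3D_w^2,$$
$$E_r(w)=\Big(\int_\Omega\kappa|w|^{r-2}|\nabla w|^2dx+\int_Z\Lambda_w\hat w^r\,d\mu\Big)^{1/r},$$
with the convention $0/0=0$. Note that $D_w\le2$ on $Z$. On $\Gamma_0$ we have $D_w=1$ and $\Lambda_w\ge N$. Poincaré's inequality therefore gives $\||w|^{r/2}\|_{H^1(\Omega)}^2\le cE_r(w)^r$, and hence
$$\|w\|_{L^{3r}(\Omega)}+\|w\|_{L^{2r}(\Gamma)}\le cE_r(w),\qquad \|w\|_{H^1(\Omega)}\le cE_2(w). \tag{4.1}$$

The analysis rests on an inequality for real numbers.

**Lemma 4.1.** *Let $2\le r<8/3$, $\theta=3(r-1)/(2r)$ and $\varphi(w)=|w|^{r-2}w$. There is $\eta=\eta(r)>0$ such that, for all $y,y'>0$ and $w,w'\in\mathbb R$,*
$$\Phi:=4(y^3w-y'^3w')\big(\varphi(w)-\varphi(w')\big)-\theta(y^4-y'^4)\Big(\frac{|w|^r}{y}-\frac{|w'|^r}{y'}\Big)\ge\eta\,Y^3W^rD^2,$$
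*where $Y=\max\{y,y'\}$, $W=\max\{|w|,|w'|\}$ and $D=\max\{|y-y'|/Y,\ |w-w'|/W\}$.*

*Proof.* We have $0<\theta<1$ and
$$\Phi=(4-\theta)\big(y^3|w|^r+y'^3|w'|^r\big)+\theta\Big(\frac{y^4|w'|^r}{y'}+\frac{y'^4|w|^r}{y}\Big)-4\big(y^3w\varphi(w')+y'^3w'\varphi(w)\big).$$

Suppose first that $ww'\le0$, so that the last term is nonnegative. By symmetry, let $W=|w|$. If $y\ge y'$, then $y^3|w|^r=Y^3W^r$. Otherwise $y'^4|w|^r/y\ge Y^3W^r$. In both cases $\Phi\ge\theta Y^3W^r\ge\frac\theta4Y^3W^rD^2$.

If $ww'>0$, we may assume $w,w'>0$. Put $\ell=\log(y/y')$, $X=\log(w/w')$ and $P=(yy')^{3/2}(ww')^{r/2}$. Then
$$\Phi=2P\big((4-\theta)\cosh A+\theta\cosh B-4\cosh C\big)$$
with
$$A=\frac{3\ell+rX}2,\qquad B=\frac{5\ell-rX}2,\qquad C=\frac{3\ell-(r-2)X}2 .$$
Expanding the squares yields
$$(4-\theta)A^2+\theta B^2-4C^2=4(r-1)\Big(X^2+\frac32X\ell+\frac3{2r}\ell^2\Big).$$
This form in $(X,\ell)$ is positive definite because $r<8/3$. Thus there is $\eta\in(0,\theta/4]$, depending only on $r$, with
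$$(4-\theta-\eta)A^2+(\theta-\eta)B^2\ge4C^2.$$
The function $t\mapsto\cosh\sqrt t=\sum_nt^n/(2n)!$ is convex and increasing on $[0,\infty)$. Jensen's inequality at the points $A^2$, $B^2$, $0$ gives
$$(4-\theta-\eta)\cosh A+(\theta-\eta)\cosh B+2\eta\ge4\cosh C .$$
Therefore $\Phi\ge2\eta P(\cosh A+\cosh B-2)$.

Let $\Sigma=(3|\ell|+r|X|)/2$. We have $|A|=\Sigma$ if $\ell X\ge0$, and $|B|\ge\Sigma$ otherwise. Hence
$$\Phi\ge2\eta P(\cosh\Sigma-1)=\eta Pe^{\Sigma}(1-e^{-\Sigma})^2 .$$
Finally, $Pe^\Sigma=Y^3W^r$ and $1-e^{-\Sigma}\ge\max\{1-e^{-|\ell|},1-e^{-|X|}\}=D$. □

**Theorem 4.2.** *Let $u\in\mathcal U$, $y=S(u)$ and $2\le r<8/3$. Then*
$$E_r(w)^r\le c\,a_y(w,|w|^{r-2}w)\qquad\forall w\in V^\infty. \tag{4.2}$$
*In particular, $\|w\|_{H^1(\Omega)}^2\le c\,a_y(w,w)$ for all $w\in H^1(\Omega)$.*

*Proof.* The function $v=|w|^r/y$ is nonnegative and belongs to $V^\infty$. Since $u\ge0$, the left-hand side of (3.2) is nonnegative for this $v$. Subtracting $\theta$ times that expression, we obtain
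$$a_y(w,\varphi(w))\ge\int_\Omega\kappa\big(\nabla w\cdot\nabla\varphi(w)-\theta\nabla y\cdot\nabla v\big)dx+\sigma\int_Z\big(4[y^3w][\varphi(w)]-\theta[y^4][v]\big)d\mu .$$
With $\xi=w\nabla y/y$, the first bracket equals
$$(r-1)|w|^{r-2}\Big(|\nabla w|^2-\frac32\nabla w\cdot\xi+\frac3{2r}|\xi|^2\Big)\ge(r-1)\Big(1-\frac{3r}8\Big)|w|^{r-2}|\nabla w|^2 .$$
The second bracket equals $(4-\theta)y^3|w|^r$ on $\Gamma_0$. On $\Gamma_{\rm r}\times\Gamma_{\rm r}$ it is at least $\eta\hat y^3\hat w^rD_w^2$ by Lemma 4.1. This proves (4.2). The last assertion follows from the case $r=2$, from (4.1), and from the density of $V^\infty$ in $H^1(\Omega)$. □

**Remark 4.3.** The eigenvalue assumption of [14] says that $a_y(w,\cdot)=0$ implies $w=0$. It therefore holds at every admissible state.

Coercivity does depend on $y$ being a state. Let $y\in V^\infty$ be any function with positive lower bound such that $[y]$ does not vanish $\mu$-a.e. on $\Gamma_{\rm r}\times\Gamma_{\rm r}$. Take $w=y^{-3/2}$ near $\Gamma_{\rm r}$ and $w=0$ near $\Gamma_0$. Then $\int_Z[y^3w][w]\,d\mu<0$, so $a_y(w,w)<0$ for large $\sigma$.

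**Theorem 4.4.** *The map $S:L^2(\Omega_{\rm s})\to V^\infty$ is of class $C^\infty$ near every $u\in\mathcal U$. With $y=S(u)$, the derivatives $w_i=S^{(i)}(u)h^i$ satisfy, for all $v\in H^1(\Omega)$,*
$$a_y(w_1,v)=(h,v), \tag{4.3}$$
$$a_y(w_2,v)=-12\sigma\int_Z[y^2w_1^2][v]\,d\mu, \tag{4.4}$$
$$a_y(w_3,v)=-\sigma\int_Z[24yw_1^3+36y^2w_1w_2][v]\,d\mu. \tag{4.5}$$

*Proof.* We use the implicit function theorem as in [14, 15]. Put $a_0(w,v)=\int_\Omega\kappa\nabla w\cdot\nabla v\,dx+\int_{\Gamma_0}wv\,ds$. Let $\mathcal B(f,g)$ be the solution $w$ of
$$a_0(w,v)=(f,v)+\int_\Gamma gv\,ds\qquad\forall v\in H^1(\Omega).$$
By Stampacchia's estimate, $\mathcal B$ is bounded from $L^2(\Omega_{\rm s})\times L^4(\Gamma)$ to $V^\infty$. Equation (3.2) reads $F(y,u):=y-\mathcal B(u,g(y))=0$, where $g(y)=-\sigma G(y^4)$ on $\Gamma_{\rm r}$ and $g(y)=y+\varepsilon\sigma(y_0^4-y^4)$ on $\Gamma_0$. The map $F:V^\infty\times L^2(\Omega_{\rm s})\to V^\infty$ is a continuous polynomial.

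For $f\in V^\infty$, the equation $\partial_yF(y,u)w=f$ means $a_y(w,\cdot)=a_0(f,\cdot)$. It has a unique solution in $H^1(\Omega)$ by Theorem 4.2 and the Lax–Milgram lemma. Since $w|_\Gamma\in L^4(\Gamma)$, we get $w=f+\mathcal B(0,g'(y)w)\in V^\infty$. So $\partial_yF(y,u)$ is an isomorphism.

The resulting smooth implicit function has positive values near $u$, and hence coincides with $S$ by Theorem 3.2. Differentiating (3.2) gives (4.3)–(4.5). □

Let $j(u)=\frac12\|\nabla S(u)-z\|_{\rm g}^2+\frac\nu2\|u\|_2^2$ be the reduced objective. For $\bar u\in U_{ad}$ with state $\bar y$, Theorem 4.2 provides a unique adjoint state $p\in H^1(\Omega)$ with
$$a_{\bar y}(v,p)=(\nabla\bar y-z,\nabla v)_{\rm g}\qquad\forall v\in H^1(\Omega). \tag{4.6}$$
By (4.3), $j'(\bar u)h=(p+\nu\bar u,h)$. The usual pointwise discussion of the variational inequality gives the following result.

**Theorem 4.5.** *Every local solution $\bar u$ of* (P) *satisfies*
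$$(p+\nu\bar u)(u-\bar u)\ge0\quad\text{a.e. in }\Omega_{\rm s},\qquad\forall u\in U_{ad}. \tag{4.7}$$

A control $\bar u\in U_{ad}$ that satisfies (4.7) is called *stationary*.

## 5. Second-order sufficient conditions

Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $p$. We use strongly active sets in the sense of Dontchev *et al.* [8].

**Definition 5.1.** Put $A_\tau=\{x\in\Omega_{\rm s}:|p+\nu\bar u|\ge\tau\}$ for $\tau>0$, and $A_0=\{x\in\Omega_{\rm s}:p+\nu\bar u\ne0\}$. For $\tau\ge0$, the critical cone $C_\tau$ consists of all $h\in L^2(\Omega_{\rm s})$ with
$$h=0\ \text{ on }A_\tau,\qquad h\ge0\ \text{ where }\bar u=u_a,\qquad h\le0\ \text{ where }\bar u=u_b .$$

For $\tau,\delta>0$ we consider the condition
$$\text{(SSC)}\qquad j''(\bar u)h^2\ge\delta\|h\|_{4/3}^2\qquad\forall h\in C_\tau .$$
Each of the conditions in [14] implies (SSC) with some $\delta>0$, since $q\ge4/3$ there and bounded functions are dense in $C_\tau$.

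Let $c_0$ be the constant from Proposition 6.2 below. It depends only on $\Omega$, $\Gamma_{\rm r}$, $\kappa_{\min}$, $\varepsilon_{\min}$ and $\min\{1,N\}$. We set
$$M_1=c_0,\qquad M_2=c_0\,\sigma^{1/3}N^{-1/14},\qquad M_3=c_0\,\sigma^{2/3}N^{-1/42}, \tag{5.1}$$
and
$$R=\|\nabla\bar y-z\|_{\rm g},\qquad b=M_1^2+M_2R,\qquad L=\tfrac12M_1M_2+\tfrac16M_3R .$$
Finally, we define the weight
$$\tilde\nu=\nu+\frac{2\,|p+\nu\bar u|}{u_b-u_a},$$
where the quotient is zero if $u_b=\infty$.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $\bar u$ be stationary.*

**(a)** *Suppose that* (SSC) *holds with $\tau,\delta>0$, and put*
$$\gamma=\frac{\nu\delta}{8(\delta+b)},\qquad \rho=\min\Big\{\frac{4\nu\tau}{(b+8b^2/\delta)^2},\ \frac{\gamma}{m^{1/4}L}\Big\}.$$
*Then*
$$j(u)\ge j(\bar u)+\gamma\|u-\bar u\|_2^2\qquad\text{for all }u\in U_{ad}\text{ with }\|u-\bar u\|_1\le\rho. \tag{5.2}$$

**(b)** *Suppose that $\chi:=M_2R\,\|1/\tilde\nu\|_2<1$. Then, for all $u\in U_{ad}$,*
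$$j(u)\ge j(\bar u)+\frac{1-\chi}2\int_{\Omega_{\rm s}}\tilde\nu\,(u-\bar u)^2dx+\frac12\|\nabla(S(u)-\bar y)\|_{\rm g}^2. \tag{5.3}$$
*In particular, $\bar u$ is the unique global solution of* (P). *The hypothesis holds if $m^{1/2}M_2R<\nu$.*

**(c)** *The following statements are equivalent.*

1. *$j''(\bar u)h^2>0$ for all $h\in C_0\setminus\{0\}$.*
2. (SSC) *holds for some $\tau,\delta>0$.*
3. *There are $\gamma',\rho'>0$ such that $j(u)\ge j(\bar u)+\gamma'\|u-\bar u\|_2^2$ for all $u\in U_{ad}$ with $\|S(u)-\bar y\|_{L^1(\Omega)}\le\rho'$.*
4. *There are $\gamma',\rho'>0$ such that $j(u)\ge j(\bar u)+\gamma'\|u-\bar u\|_1^2$ for all $u\in U_{ad}$ with $\|u-\bar u\|_\infty\le\rho'$.*

**Remark 5.3.** Estimate (5.2) implies the conclusion of [14, Th. 5.5] for all pairs $(s,q)$ at once. With $T=\vartheta$, the formulas for $\gamma$ and $\rho$ contain neither $u_a$, $u_b$ nor any norm of $\bar u$ or $y_0$. If $u_b=\infty$, the $L^1$-ball in (5.2) contains controls of arbitrarily large $L^2$-norm whose states are not uniformly bounded. By part (c), the second-order condition cannot be weakened without losing quadratic growth.

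The criterion in part (b) can also be checked from the data alone.

**Corollary 5.4.** *Let Assumptions 1 and 2 hold.*

(i) *If $m^{1/2}M_2\sqrt{2j(u_a)}<\nu$, then* (P) *has exactly one global solution. It satisfies* (5.3) *with $\chi<1$, and it is the only stationary control with $j(\bar u)\le j(u_a)$.*

(ii) *Let $y_0\equiv\vartheta$ and $\sigma\vartheta^3\ge1$. There is a constant $c_1$, depending only on $\Omega$, $\Gamma_{\rm r}$, $\kappa_{\min}$ and $\varepsilon_{\min}$, such that* (i) *applies whenever*
$$\nu>c_1\,\sigma^{11/42}\,\vartheta^{-3/14}\big(\|z\|_{\rm g}+(1+\sqrt\nu)\|u_a\|_2\big).$$
*If $u_b\in L^2(\Omega_{\rm s})$ and $\nu>c_1\sigma^{11/42}\vartheta^{-3/14}(\|z\|_{\rm g}+\|u_b\|_2)$, then $j$ is uniformly convex on $U_{ad}$.*

Thus, for any fixed $\nu$, $z$ and $u_a$, a sufficiently high constant external temperature gives a unique solution with global growth. The temperature required does not depend on $u_b$.

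## 6. Auxiliary results

Throughout this section, $u\in\mathcal U$ and $y=S(u)$.

### 6.1. Interpolation on the radiating surfaces

The radiative part of $E_r$ carries the weight $\sigma\hat y^3$, while the trace estimate in (4.1) has a higher exponent. We interpolate between the two. A related interpolation is used for a monotone equation in [1].

**Lemma 6.1.** *Let $r\ge2$, $0\le\alpha\le1/r$ and $1/s=1/(2r)+\alpha/2$. Then*
$$\|\Lambda_w^\alpha\hat w\|_{L^s(\mu)}\le cE_r(w)\qquad\forall w\in V^\infty .$$

*Proof.* By definition, $\|\Lambda_w^{1/r}\hat w\|_{L^r(\mu)}\le E_r(w)$. By (3.1) and (4.1), $\|\hat w\|_{L^{2r}(\mu)}\le cE_r(w)$. Now apply Hölder's inequality to $\Lambda_w^\alpha\hat w=(\Lambda_w^{1/r}\hat w)^{\alpha r}\hat w^{1-\alpha r}$. □

We need three more elementary bounds. The rule $|[fg]|\le|[f]|\hat g+\hat f|[g]|$ gives, for integers $l\ge0$ and $n\ge1$,
$$|[y^lv_1\cdots v_n]|\le c\,\hat y^l\hat v_1\cdots\hat v_n(D_{v_1}+\dots+D_{v_n}). \tag{6.1}$$
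For $t\ge2$, the mean value theorem gives
$$|[\,|v|^{t-2}v\,]|\le(t-1)\hat v^{t-1}D_v. \tag{6.2}$$
Since $\sigma\hat y^3\ge N$ and $D_v\le2$, we have
$$\sigma\hat y^l\le\sigma^{1-l/3}N^{l/3-\alpha}(\sigma\hat y^3)^\alpha\quad(\alpha\ge l/3),\qquad D_v\le2D_v^{2\beta}\quad(0\le\beta\le\tfrac12). \tag{6.3}$$

### 6.2. The derivatives of $S$

**Proposition 6.2.** *There is a constant $c_0>0$, depending only on $\Omega$, $\Gamma_{\rm r}$, $\kappa_{\min}$, $\varepsilon_{\min}$ and $\min\{1,N\}$, such that, with $M_i$ from* (5.1),
$$\|S^{(i)}(u)h^i\|_{H^1(\Omega)}\le M_i\|h\|_{4/3}^i\qquad\text{for all }u\in\mathcal U,\ h\in L^2(\Omega_{\rm s}),\ i=1,2,3 .$$

*Proof.* Fix $r=21/8$, which is less than $8/3$. Let $w_i\in V^\infty$ be as in Theorem 4.4, and write $D_i$, $\Lambda_i$ for $D_{w_i}$, $\Lambda_{w_i}$.

(i) *First derivative.* Let $t\in\{2,r\}$ and test (4.3) with $|w_1|^{t-2}w_1$. By (4.2) and (4.1),
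$$E_t(w_1)^t\le c\|h\|_{3t/(2t+1)}\|w_1\|_{L^{3t}(\Omega)}^{t-1}\le c\|h\|_{4/3}E_t(w_1)^{t-1},$$
because $3t/(2t+1)\le4/3$. Hence
$$E_2(w_1)+E_r(w_1)\le c\|h\|_{4/3}. \tag{6.4}$$

(ii) *Second derivative.* Let $t\in\{2,7/3\}$ and $\beta=\frac12-\frac2r+\frac1t$. Thus $\beta=5/21$ for $t=2$ and $\beta=1/6$ for $t=7/3$. We test (4.4) with $|w_2|^{t-2}w_2$. Using (4.2), (6.1), (6.2), and then (6.3) with $\alpha=\beta+\frac12\ge\frac23$, we get
$$
\begin{aligned}
E_t(w_2)^t&\le c\int_Z\sigma\hat y^2\,\hat w_1^2D_1\,\hat w_2^{t-1}D_2\,d\mu\\
&\le c\,\sigma^{1/3}N^{1/6-\beta}\int_Z\big(\Lambda_1^{\beta/2}\hat w_1\big)^2\big(\Lambda_2^{1/(2t-2)}\hat w_2\big)^{t-1}d\mu .
\end{aligned}
$$
Lemma 6.1 applies to both factors, since $\beta/2\le1/r$ and $1/(2t-2)\le1/t$. The exponents match in Hölder's inequality:
$$2\Big(\frac1{2r}+\frac\beta4\Big)+(t-1)\Big(\frac1{2t}+\frac1{4(t-1)}\Big)=1 .$$
So the last integral is at most $cE_r(w_1)^2E_t(w_2)^{t-1}$. With (6.4), we conclude that
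$$E_2(w_2)\le c\,\sigma^{1/3}N^{-1/14}\|h\|_{4/3}^2,\qquad E_{7/3}(w_2)\le c\,\sigma^{1/3}\|h\|_{4/3}^2. \tag{6.5}$$

(iii) *Third derivative.* Testing (4.5) with $w_3$ gives $E_2(w_3)^2\le c(I_1+I_2)$, where
$$I_1=\int_Z\sigma\hat y\,\hat w_1^3D_1\,\hat w_3D_3\,d\mu,\qquad I_2=\int_Z\sigma\hat y^2\,\hat w_1\hat w_2(D_1+D_2)\,\hat w_3D_3\,d\mu .$$
In $I_1$ we use $D_1\le2$ and (6.3) with $\alpha=5/14$. Since $\frac3{2r}+\big(\frac14+\frac5{28}\big)=1$, Lemma 6.1 yields
$$I_1\le c\,\sigma^{2/3}N^{-1/42}\int_Z\hat w_1^3\,\Lambda_3^{5/14}\hat w_3\,d\mu\le c\,\sigma^{2/3}N^{-1/42}E_r(w_1)^3E_2(w_3).$$
In $I_2$ we use (6.3) with $\alpha=\frac4{21}+\frac12$:
$$I_2\le c\,\sigma^{1/3}N^{-1/42}\int_Z\big(\Lambda_1^{4/21}+\Lambda_2^{4/21}\big)\hat w_1\hat w_2\,\Lambda_3^{1/2}\hat w_3\,d\mu .$$
We apply Lemma 6.1 to $w_1$, $w_2$, $w_3$ with the exponents $r$, $7/3$, $2$, respectively. This is allowed because $\frac4{21}\le\frac1r\le\frac37$. Since $\frac1{2r}+\frac3{14}+\frac2{21}+\frac12=1$, we obtain
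$$I_2\le c\,\sigma^{1/3}N^{-1/42}E_r(w_1)E_{7/3}(w_2)E_2(w_3).$$
Together with (6.4) and (6.5), these bounds give $E_2(w_3)\le c\,\sigma^{2/3}N^{-1/42}\|h\|_{4/3}^3$.

The assertion now follows from the second inequality in (4.1). □

### 6.3. The second derivative of $j$

At the stationary control $\bar u$, we write $j''(\bar u)[h,k]=\nu(h,k)+Q(h,k)$ with
$$Q(h,k)=(\nabla S'(\bar u)h,\nabla S'(\bar u)k)_{\rm g}+(\nabla\bar y-z,\nabla S''(\bar u)[h,k])_{\rm g}.$$

**Lemma 6.3.** *For $h,k\in L^2(\Omega_{\rm s})$,*
$$|Q(h,h)|\le b\|h\|_{4/3}^2,\qquad |Q(h,k)|\le2b\|h\|_{4/3}\|k\|_{4/3}.$$
*Moreover, $h_n\rightharpoonup h$ in $L^2(\Omega_{\rm s})$ implies $Q(h_n,h_n)\to Q(h,h)$.*

*Proof.* The first bound follows from Proposition 6.2. The second follows by polarization, after normalizing $h$ and $k$. By (4.4) and (4.6),
$$Q(h,h)=\|\nabla w_1\|_{\rm g}^2-12\sigma\int_Z[\bar y^2w_1^2][p]\,d\mu,\qquad w_1=S'(\bar u)h .$$
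The right-hand side is a continuous function of $w_1\in H^1(\Omega)$. The map $h\mapsto w_1$ is compact from $L^2(\Omega_{\rm s})$ to $H^1(\Omega)$, because it factors through the compact embedding into $H^1(\Omega)^*$. □

## 7. Proof of Theorem 5.2

Let $u\in U_{ad}$, and put $h=u-\bar u$, $d=S(u)-\bar y$, $e=\nabla\bar y-z$ and $w_i=S^{(i)}(\bar u)h^i$. The segment from $\bar u$ to $u$ lies in $U_{ad}$. Taylor's formula and Proposition 6.2 therefore give, in the norm of $H^1(\Omega)$ and without any smallness of $h$,
$$\|d\|\le M_1\|h\|_{4/3},\qquad \|d-w_1\|\le\frac{M_2}2\|h\|_{4/3}^2,\qquad \Big\|d-w_1-\frac{w_2}2\Big\|\le\frac{M_3}6\|h\|_{4/3}^3. \tag{7.1}$$
Expanding the squares in $j$, we have
$$j(u)-j(\bar u)=j'(\bar u)h+\frac\nu2\|h\|_2^2+\frac12\|\nabla d\|_{\rm g}^2+(e,\nabla(d-w_1))_{\rm g}. \tag{7.2}$$
By (4.7), $j'(\bar u)h=\int_{\Omega_{\rm s}}|p+\nu\bar u|\,|h|\,dx$.

**(i) The local estimate (a).** From (7.1) we get
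$$\tfrac12\|\nabla d\|_{\rm g}^2\ge\tfrac12\|\nabla w_1\|_{\rm g}^2-\tfrac12M_1M_2\|h\|_{4/3}^3 .$$
By (2.1), $\|h\|_{4/3}^3\le m^{1/4}\|h\|_1\|h\|_2^2$. Thus (7.1) and (7.2) imply
$$j(u)-j(\bar u)\ge j'(\bar u)h+\tfrac12j''(\bar u)h^2-m^{1/4}L\|h\|_1\|h\|_2^2. \tag{7.3}$$

As in [7, 14], we split $h=h_0+h_1$, where $h_1=h$ on $A_\tau$ and $h_1=0$ elsewhere. Then $h_0\in C_\tau$ and $j'(\bar u)h\ge\tau\|h_1\|_1$. By (SSC) and Lemma 6.3, $j''(\bar u)h_0^2$ is bounded below both by $\delta\|h_0\|_{4/3}^2$ and by $\nu\|h_0\|_2^2-b\|h_0\|_{4/3}^2$. We combine these bounds with the weights $1-\lambda$ and $\lambda:=\delta/(2\delta+2b)\le1/2$, and obtain
$$j''(\bar u)h_0^2\ge\lambda\nu\|h_0\|_2^2+\frac\delta2\|h_0\|_{4/3}^2 .$$
Since $(h_0,h_1)=0$, the mixed term in $j''(\bar u)h^2$ is $2Q(h_0,h_1)$, and
$$2|Q(h_0,h_1)|\le\frac\delta2\|h_0\|_{4/3}^2+\frac{8b^2}\delta\|h_1\|_{4/3}^2 .$$
With $b_1=b+8b^2/\delta$, (2.1) and Young's inequality now give
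$$
\begin{aligned}
j''(\bar u)h^2&\ge\lambda\nu\|h_0\|_2^2+\nu\|h_1\|_2^2-b_1\|h_1\|_1\|h_1\|_2\\
&\ge\lambda\nu\|h\|_2^2-\frac{b_1^2}{2\nu}\|h_1\|_1^2 .
\end{aligned}
$$
We insert this into (7.3) and use $\lambda\nu=4\gamma$:
$$j(u)-j(\bar u)\ge\Big(\tau-\frac{b_1^2}{4\nu}\|h\|_1\Big)\|h_1\|_1+\big(2\gamma-m^{1/4}L\|h\|_1\big)\|h\|_2^2 .$$
If $\|h\|_1\le\rho$, the first bracket is nonnegative and the second is at least $\gamma$. This proves (5.2).

**(ii) The global estimate (b).** Since $|h|\le u_b-u_a$, we have
$$j'(\bar u)h+\frac\nu2\|h\|_2^2\ge\frac12\int_{\Omega_{\rm s}}\tilde\nu h^2dx .$$
Hölder's inequality, applied to $|h|^{4/3}=(\tilde\nu h^2)^{2/3}\tilde\nu^{-2/3}$, gives $\|h\|_{4/3}^2\le\|1/\tilde\nu\|_2\int_{\Omega_{\rm s}}\tilde\nu h^2dx$. By (7.1), the last term in (7.2) is therefore at least $-\frac\chi2\int_{\Omega_{\rm s}}\tilde\nu h^2dx$. This proves (5.3). The final claim in (b) follows from $\tilde\nu\ge\nu$.

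**(iii) The equivalences (c).**

*1 ⇒ 2.* Otherwise there are $h_n\in C_{1/n}$ with $\|h_n\|_2=1$ and $j''(\bar u)h_n^2<m^{1/2}/n$. A subsequence converges weakly to some $h$. This limit satisfies the sign conditions and vanishes on each $A_\tau$ with $\tau>0$, so $h\in C_0$. Lemma 6.3 and weak lower semicontinuity give $j''(\bar u)h^2\le0$, whence $h=0$. But then $j''(\bar u)h_n^2=\nu+Q(h_n,h_n)\to\nu>0$, a contradiction.

*2 ⇒ 3.* Take $\gamma'=\gamma\le\nu/8$ from part (a), and suppose that no $\rho'$ works. Then there are $u_n=\bar u+h_n\in U_{ad}$ with $j(u_n)<j(\bar u)+\gamma\|h_n\|_2^2$ such that $d_n=S(u_n)-\bar y\to0$ in $L^1(\Omega)$. By (7.1) and (7.2),
$$(\nu/2-\gamma)\|h_n\|_2^2\le2RM_1\|h_n\|_{4/3}.$$
Hence $(h_n)$ is bounded in $L^2(\Omega_{\rm s})$, and $(d_n)$ is bounded in $H^1(\Omega)$. It follows that $d_n\rightharpoonup0$ in $H^1(\Omega)$. For $v\in C_c^\infty(\Omega_{\rm s})$, equation (3.2) gives $(h_n,v)=\int_\Omega\kappa\nabla d_n\cdot\nabla v\,dx\to0$, so $h_n\rightharpoonup0$. Expanding $j$ once more, we find
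$$(\nu/2-\gamma)\|h_n\|_2^2\le-\nu(\bar u,h_n)-(e,\nabla d_n)_{\rm g}\to0 .$$
Thus $\|h_n\|_1\le\rho$ for large $n$, which contradicts (5.2).

*3 ⇒ 4.* This follows from the first estimate in (7.1) and Hölder's inequality.

*4 ⇒ 1.* Let $h\in C_0$. Put $h_n=\max\{-n,\min\{h,n\}\}$ at the points where neither $\bar u-u_a$ nor $u_b-\bar u$ lies in $(0,1/n)$, and $h_n=0$ elsewhere. Then $h_n\to h$ in $L^2(\Omega_{\rm s})$ and $j'(\bar u)h_n=0$. Moreover, $\bar u+th_n\in U_{ad}$ for $0<t\le n^{-2}$. Dividing the growth inequality by $t^2$ and letting $t\downarrow0$ gives $j''(\bar u)h_n^2\ge2\gamma'\|h_n\|_1^2$. In the limit, $j''(\bar u)h^2\ge2\gamma'\|h\|_1^2$. □

**Proof of Corollary 5.4.** (i) By Theorem 4.2 and (4.3), $\|S'(u)h\|_{H^1(\Omega)}\le c\|h\|_{H^1(\Omega)^*}$ for all $u\in U_{ad}$. Hence $S$ is Lipschitz continuous on $U_{ad}$ from $H^1(\Omega)^*$ to $H^1(\Omega)$. It therefore maps weakly convergent sequences in $U_{ad}$ to strongly convergent ones. Since $\nu>0$, the direct method yields a global solution, which is stationary. Every stationary $\bar u$ with $j(\bar u)\le j(u_a)$ satisfies $R\le\sqrt{2j(u_a)}$, so Theorem 5.2(b) applies to it.

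(ii) Choose $T=\vartheta$. Then $N\ge1$, the set $\mathcal U$ contains all $u\ge0$, and $M_2=c_0\sigma^{11/42}\vartheta^{-3/14}$. Since $S(0)\equiv\vartheta$, Proposition 6.2 along the segment from $0$ to $u$ gives
$$\|\nabla S(u)\|_{\rm g}\le c_0m^{1/4}\|u\|_2\qquad\text{for all }u\ge0 .$$
Consequently, $\sqrt{2j(u_a)}\le\|z\|_{\rm g}+(c_0m^{1/4}+\sqrt\nu)\|u_a\|_2$. If $u_b\in L^2(\Omega_{\rm s})$, then for all $u\in U_{ad}$ we also have
$$j''(u)h^2\ge\Big(\nu-m^{1/2}M_2\big(\|z\|_{\rm g}+c_0m^{1/4}\|u_b\|_2\big)\Big)\|h\|_2^2 .$$
Both claims follow with $c_1=c_0m^{1/2}\max\{1,c_0m^{1/4}\}$. □

**Remark 7.1.** Apart from Theorem 3.2, the proofs use only that $K$ has a nonnegative symmetric kernel and $K1=1$. No compactness or spectral property of $K$ enters. The constant $c_0$ is built from Poincaré, Sobolev and trace constants and from $\eta(r)$, but we have not computed it numerically. We do not claim that the exponents $1/14$ and $1/42$ are optimal. The sign condition $u_a\ge0$, also assumed in [14], is essential for our proof of Theorem 4.2.

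## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems. *Comput. Optim. Appl.* **65** (2016) 261–288.

[2] W. Allegretto and Y.X. Huang, A Picone's identity for the $p$-Laplacian and applications. *Nonlinear Anal.* **32** (1998) 819–830.

[3] T. Bayen, J.F. Bonnans and F.J. Silva, Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. *Trans. Amer. Math. Soc.* **366** (2014) 2063–2087.

[4] J.F. Bonnans, Second order analysis for control constrained optimal control problems of semilinear elliptic systems. *Appl. Math. Optim.* **38** (1998) 303–325.

[5] E. Casas, M. Mateos and A. Rösch, Analysis of control problems of nonmonotone semilinear elliptic equations. arXiv:1905.13493 (further reading on non-monotone state equations).

[6] E. Casas and F. Tröltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.* **22** (2012) 261–279.

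[7] E. Casas, F. Tröltzsch and A. Unger, Second order sufficient optimality conditions for a nonlinear elliptic control problem. *Z. Anal. Anwend.* **15** (1996) 687–707.

[8] A.L. Dontchev, W.W. Hager, A.B. Poore and B. Yang, Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.* **31** (1995) 297–326.

[9] P.-É. Druet, O. Klein, J. Sprekels, F. Tröltzsch and I. Yousept, Optimal control of three-dimensional state-constrained induction heating problems with nonlocal radiation effects. *SIAM J. Control Optim.* **49** (2011) 1707–1736.

[10] R.L. Frank and R. Seiringer, Non-linear ground state representations and sharp Hardy inequalities. *J. Funct. Anal.* **255** (2008) 3407–3430.

[11] F. Fuica and N. Jork, On quantitative sufficient second-order optimality conditions for elliptic optimal control problems. arXiv:2608.14525 (2026).

[12] M. Ghattassi, X. Huo and N. Masmoudi, Stability of the nonlinear Milne problem for radiative heat transfer system. arXiv:2207.10769 (2022).

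[13] M. Laitinen and T. Tiihonen, Conductive-radiative heat transfer in grey materials. *Quart. Appl. Math.* **59** (2001) 737–768.

[14] C. Meyer, Second-order sufficient optimality conditions for a semilinear optimal control problem with nonlocal radiation interface conditions. *ESAIM: COCV* **13** (2007) 750–775.

[15] C. Meyer, P. Philip and F. Tröltzsch, Optimal control of a semilinear PDE with nonlocal radiation interface conditions. *SIAM J. Control Optim.* **45** (2006) 699–721.

[16] C. Meyer and I. Yousept, State-constrained optimal control of semilinear elliptic equations with nonlocal radiation interface conditions. *SIAM J. Control Optim.* **48** (2009) 734–755.

[17] T. Tiihonen, Stefan-Boltzmann radiation on non-convex surfaces. *Math. Meth. Appl. Sci.* **20** (1997) 47–57.

[18] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641 (2026).
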